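# A Short Convergence Proof for the Efficient Decentralized Stochastic Gradient Descent Method, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The EDSGD method of (Zhan, Wu, and Gao 2022) combines gradient tracking with variance reduction for nonconvex finite-sum problems. Its published analysis uses seven lemmas and a five-term Lyapunov function. We show that the main theorem is false as printed: the bound omits the initial disagreement between local gradients, and some permitted step sizes cause divergence. We then prove a corrected theorem from two elementary lemmas, without a Lyapunov function. For the recommended batch sizes and standard mixing weights, it gives the printed inequality with all its constants and its whole step-size range. The same lemmas give the advertised sample and communication complexities for lazy mixing matrices.

## Introduction

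In decentralized training, $K\ge2$ workers each hold $n$ samples and communicate only with their neighbors. They jointly solve the possibly nonconvex problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\frac1n\sum_{i=1}^n f_i^{(k)}(x).\tag{1}$$

For Eq. (1), (Zhan, Wu, and Gao 2022), abbreviated ZWG below, introduced EDSGD, which needs no full gradients. Their Theorem 1 asserts an $O(1/T)$ rate with a step size proportional to the spectral gap. Their proof follows four error quantities through each iteration, chooses a weight for each, and checks five coupled sign conditions.

That statement cannot be proved in full generality, because a one-dimensional example with two workers refutes it. We therefore prove a corrected statement, with one more term and one more step-size restriction. The example shows that neither can be dropped.

Our proof measures whole trajectories in a single $\ell_2$ norm. The consensus error is a fixed linear operator applied to the gradient estimates, and geometric series bound this operator. The tracking variable is thus eliminated exactly, and there are no weights to choose. Table 1 compares the two arguments.

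| | ZWG | This paper |
|---|---|---|
| Auxiliary lemmas | 7, of which 2 are imported | 2, both proved here |
| Lyapunov function | 5 terms | none |
| Estimate of the tracking error | needed | not needed |
| Upper bounds on the step size | 4 | 2 |

Table 1: Ingredients of the two analyses.

The contributions are as follows.

- We give a short, self-contained proof of a corrected rate (Theorem 1).
- We recover the printed theorem in its intended parameter regime (Corollary 1), and the advertised complexities (Corollary 2).
- We disprove the unrestricted printed theorem (Proposition 1).

## Related Works

Gradient tracking was combined with recursive variance reduction in (Sun, Lu, and Hong 2020; Xin, Khan, and Kar 2022). Better communication bounds were obtained in (Li, Li, and Chi 2022; Luo and Ye 2022), the latter through a concise four-term Lyapunov function. Those two methods mix several times per iteration, so their proofs do not cover EDSGD. We know of no other proof or correction of the EDSGD theorem.

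The estimator in EDSGD is ZeroSARAH (Li, Hanzely, and Richtárik 2021). The recursions behind our Lemma 2 are essentially theirs, and we rederive them. Our descent inequality is the standard one used in (Li et al. 2021).

The network argument also has precedents. Bounding norms of whole sequences by one another is the small-gain method, applied to gradient tracking in (Nedić, Olshevsky, and Shi 2017). (Koloskova, Lin, and Stich 2021) obtained nearly linear dependence on the spectral gap and isolated the role of negative eigenvalues. (Alghunaim and Yuan 2022) centered the gradients at the average iterate, as we do.

Closest to our Lemma 1 are two works on strongly convex problems. (Tian, Chai, and Xu 2026) use the same transfer function in a deterministic small-gain analysis, and their stability conditions contain the instability behind Proposition 1(b). (Alghunaim, Cai, and Sayed 2026) write the consensus error as a convolution and study two workers with a negative eigenvalue. Our contribution is to combine these ideas into a short nonconvex analysis of EDSGD.

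## The EDSGD Method and Its Convergence Rate

**Algorithm 1: EDSGD, on worker $k$.** Start from $x^{(k)}_{-1}=x^{(k)}_0=x_0$ and $u_{-1}^{(k)}=v_{-1}^{(k)}=g_{i,-1}^{(k)}=0$. For $t=0,\dots,T-1$, draw a set $\mathcal S_t^{(k)}$ of $s_t$ indices and compute

$$\begin{aligned}
v_t^{(k)}&=\frac1{s_t}\sum_{i\in\mathcal S_t^{(k)}}\big(\nabla f_i^{(k)}(x_t^{(k)})-\nabla f_i^{(k)}(x_{t-1}^{(k)})\big)+(1-\rho_t)v_{t-1}^{(k)}\\
&\quad+\rho_t\Big(\frac1{s_t}\sum_{i\in\mathcal S_t^{(k)}}\big(\nabla f_i^{(k)}(x_{t-1}^{(k)})-g_{i,t-1}^{(k)}\big)+\frac1n\sum_{i=1}^ng_{i,t-1}^{(k)}\Big),\\
u_t^{(k)}&=\sum_jw_{kj}u_{t-1}^{(j)}+v_t^{(k)}-v_{t-1}^{(k)},\qquad
x_{t+1}^{(k)}=\sum_jw_{kj}x_t^{(j)}-\eta u_t^{(k)}.
\end{aligned}$$

Set $g_{i,t}^{(k)}=\nabla f_i^{(k)}(x_t^{(k)})$ for $i\in\mathcal S_t^{(k)}$, and $g_{i,t}^{(k)}=g_{i,t-1}^{(k)}$ otherwise.

As in ZWG, we take $1\le s_0,s_1\le n$ and $\rho_0=1$, and for $t\ge1$ we take $s_t=s_1$ and $\rho_t=\rho=s_1/(2n)$. Given the past, each $\mathcal S_t^{(k)}$ is a uniformly random subset of its size. Independence between workers is needed only in Corollary 2. ZWG leave $u_{-1}^{(k)}$ unspecified, and zero is the standard choice.

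**Assumption 1.** *(Smoothness) Every $\nabla f_i^{(k)}$ is $L$-Lipschitz.*

**Assumption 2.** *(Network) The matrix $W=[w_{kj}]$ is nonnegative, symmetric and doubly stochastic. The largest modulus $\lambda$ of its eigenvalues on $\mathbf 1^\perp$ is less than $1$.*

Let $x_*$ minimize $F$, and let $\lambda_{\min}$ be the smallest eigenvalue of $W$. Define

$$h=\eta L,\qquad\beta=\frac{\sqrt n}{s_1},\qquad\delta=1-\lambda,\qquad\gamma=\min\{\delta,(1+\lambda_{\min})^2\},\qquad\Delta=F(x_0)-F(x_*),$$

$$G=\frac1{Kn}\sum_{k,i}\|\nabla f_i^{(k)}(x_0)\|^2,\qquad B=\frac{n-s_0}{s_0s_1}G,\qquad\zeta^2=\frac1K\sum_k\|\nabla f^{(k)}(x_0)-\nabla F(x_0)\|^2\le G.$$

Write $\bar x_t=\frac1K\sum_kx_t^{(k)}$. In this notation, Theorem 1 of ZWG, with the step size as given in its proof, claims that

$$h\le\min\Bigg\{\frac12,\ \frac1{\sqrt{504}\,\beta},\ \frac{\sqrt{\frac4{(1-\lambda^2)^2}+\frac{42\beta^2(1-\lambda^2)^2}{\rho}}-\frac2{1-\lambda^2}}{252\beta^2},\ \frac{1-\lambda^2}{2(1+504\beta^2)}\Bigg\}\tag{2}$$

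implies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{(24+14s_0/n)B}{T}.\tag{3}$$

The corrected statement is the following.

**Theorem 1.** *Under Assumptions 1–2, if $0<h\le\frac1{20}\min\{\gamma,1/\beta\}$, then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{20B+4\omega^2}{T},\qquad\omega=h\zeta\Big(\frac1{\delta^{3/2}}+\frac{8\beta}\gamma\Big).\tag{4}$$

**Remark 1.** *(Step-size range)* The last bound in Eq. (2) gives

$$h\le\frac{\delta}{1+504\beta^2}\le\frac1{20\beta}.\tag{5}$$

Thus the only new hypothesis is $h\le\gamma/20$. It follows from Eq. (5) when $W\succeq0$ and $s_1\le5\sqrt n$. In general, Eq. (2) requires $h<\delta$, and Proposition 1 shows that $h<(1+\lambda_{\min})^2$ is necessary. The only step sizes in Eq. (2) that we leave undecided are therefore those with $\gamma/20<h<\gamma$.

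The new term vanishes when $\zeta=0$. For the batch sizes $s_0=s_1=\sqrt{n/K}$ recommended by ZWG, it can be absorbed for every $\zeta$.

**Corollary 1.** *Under Assumptions 1–2, let $s_0\le s_1\le\sqrt{n/K}$. Suppose that all diagonal entries and all nonzero off-diagonal entries of $W$ are at least $1/(50K)$. Then Eq. (2) implies Eq. (3), exactly as printed.*

The Metropolis weights $w_{jk}=1/(1+\max\{\deg j,\deg k\})$ satisfy this condition on every connected graph.

**Corollary 2.** *Under Assumptions 1–2, suppose that the workers sample independently and $K\le n$. With $s_0=s_1=\lceil\sqrt{n/K}\rceil$ and $h=\gamma/20$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{40L\Delta+41G}{\gamma T}.$$

**Remark 2.** *(Communication and sample complexity)* Mixing with $(I+W)/2$ in place of $W$ makes $\gamma\ge(1-\lambda)/2$. For fixed $L\Delta+G$, the bound then reaches $\epsilon^2$ after $O\big(\frac1{(1-\lambda)\epsilon^2}\big)$ rounds and $O\big(\frac{\sqrt{Kn}}{(1-\lambda)\epsilon^2}\big)$ gradient evaluations. These are the complexities advertised by ZWG. At these batch sizes, Eqs. (2)–(3) would give them only with an extra factor $K$.

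## Theoretical Analysis

Capital letters $X_t,U_t,V_t$ denote the $d\times K$ matrices with one column per worker, and $\nabla f(X_t)$ has columns $\nabla f^{(k)}(x_t^{(k)})$. The matrix $\bar M_t$ replaces each column of $M_t$ by the column average, and $\hat M_t=M_t-\bar M_t$. For a random sequence $M=(M_0,\dots,M_{T-1})$, put

$$|M_t|^2=\frac1K\mathbb E\|M_t\|_F^2,\qquad\|M\|_T^2=\sum_{t=0}^{T-1}|M_t|^2.$$

Both $M\mapsto\bar M$ and $M\mapsto\hat M$ are orthogonal projections. All norms below are finite, since there are finitely many sampling outcomes.

Let $\mathsf S$ be the delay, $\mathsf SM=(0,M_0,\dots,M_{T-2})$, which has norm at most $1$. Define the commuting operators

$$\partial=I-\mathsf S,\qquad(\mathsf RM)_t=\sum_{j=0}^tM_{t-j}W^j,\qquad\mathsf HM=\mathsf S\mathsf R^2\partial\hat M.$$

Averaging the updates gives $\bar U_t=\bar V_t$. Unrolling their centered parts gives $\hat U=\mathsf R\partial\hat V$ and $\hat X=-\eta\mathsf S\mathsf R\hat U$. Hence

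$$\bar x_{t+1}=\bar x_t-\eta\bar v_t,\qquad\hat X=-\eta\,\mathsf HV.\tag{6}$$

The first lemma concerns only the network.

**Lemma 1.** *Every sequence $M$ satisfies*

$$\text{(a)}\ \ \|\mathsf HM\|_T\le\frac2\gamma\|\hat M\|_T,\qquad\text{(b)}\ \ \|\mathsf HM\|_T\le\frac{|\hat M_0|}{\delta^{3/2}}+\frac1{\delta^2}\Big(\sum_{t=1}^{T-1}|M_t-M_{t-1}|^2\Big)^{1/2}.$$

*Proof.* Split centered sequences orthogonally along the eigenvectors of $W$ in $\mathbf 1^\perp$. On the component with eigenvalue $w$, we have $\mathsf R=\sum_jw^j\mathsf S^j$. So $\|\mathsf R\|\le1/(1-|w|)\le1/\delta$ and $\partial\mathsf R=I-(1-w)\mathsf S\mathsf R$. Therefore

$$\|\mathsf R^2\partial\|\le\frac1{1-|w|}\Big(1+\frac{1-w}{1-|w|}\Big)=\begin{cases}2/(1-w),&w\ge0,\\2/(1+w)^2,&w<0,\end{cases}$$

which proves (a).

For (b), split $\partial\hat M$ into $(\hat M_0,0,\dots,0)$ and the rest. One application of $\mathsf R$ to the first part gives squared norm at most $\sum_t\lambda^{2t}|\hat M_0|^2\le|\hat M_0|^2/\delta$. Bound every other application of $\mathsf R$ by $1/\delta$. ∎

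The second lemma concerns only the estimator. Put

$$E=V-\nabla f(X),\qquad D^2=L^2\sum_{t=1}^{T-1}|X_t-X_{t-1}|^2.$$

**Lemma 2.** *Both $\|E\|_T$ and $\beta\|\partial E\|_T$ are at most $N:=\frac52\beta D+2\sqrt B$.*

*Proof.* Suppress the worker index, and let $e_t$ be the corresponding column of $E_t$. Put $d_{i,t}=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$ and $r_{i,t}=\nabla f_i(x_t)-g_{i,t}$. For such arrays, $|\cdot|^2$ averages over $i$ as well as $k$, so $\|d\|_T\le D$. For $t\ge1$, Algorithm 1 reads

$$r_{i,t}=\mathbf 1_{\{i\notin\mathcal S_t\}}(r_{i,t-1}+d_{i,t}),\qquad e_t=(1-\rho)e_{t-1}+\xi_t,\tag{7}$$

where $\xi_t$ is the minibatch mean of $d_{i,t}+\rho r_{i,t-1}$ minus its full mean. Set $\xi_0=e_0$, and collect the $\xi_t$ of all workers in $\Xi_t$. Since $d_t$ and $r_{t-1}$ are fixed before $\mathcal S_t$ is drawn, $\Xi$ is a martingale difference sequence.

An index is missed with probability $1-2\rho\le(1-\rho)^2$. By Young's inequality,

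$$|r_t|^2=(1-2\rho)|r_{t-1}+d_t|^2\le(1-\rho)|r_{t-1}|^2+|d_t|^2/\rho.$$

Summing and using $|r_0|^2=(1-s_0/n)G\le s_1B$ gives $\rho^2\|r\|_T^2\le D^2+\rho s_1B$.

The mean of a uniform $s$-subset of $n$ vectors has variance at most $\frac{n-s}{s(n-1)}\le\frac1s\min\{1,2(1-\frac sn)\}$ times their mean square, and zero variance if $s=n$. Thus $|\Xi_0|^2\le4\rho B$, and

$$\|\Xi\|_T^2\le4\rho B+\frac2{s_1}\big(D^2+\rho^2\|r\|_T^2\big)\le\rho Y,\qquad Y:=8\beta^2D^2+6B.$$

With $E_{-1}=0$, orthogonality in Eq. (7) gives

$$|E_t|^2=(1-\rho)^2|E_{t-1}|^2+|\Xi_t|^2,\qquad|E_t-E_{t-1}|^2=\rho^2|E_{t-1}|^2+|\Xi_t|^2.\tag{8}$$

Summing and using $\rho\le\frac12$ gives $\|E\|_T^2\le\frac23Y$, and then $\|\partial E\|_T^2\le\frac43\rho Y$. Finally, $\beta^2\rho\le\frac12$ and $\frac23Y\le N^2$. ∎

We now combine the two lemmas.

*Proof of Theorem 1.* Put $A=\|\bar V\|_T$, $Z=V-\nabla f(\bar X)$ and $\theta=2h/\gamma\le\frac1{10}$. Smoothness and Eq. (6) give

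$$F(\bar x_{t+1})\le F(\bar x_t)-\frac\eta2\|\nabla F(\bar x_t)\|^2-\frac\eta2(1-h)\|\bar v_t\|^2+\frac\eta2\|\bar v_t-\nabla F(\bar x_t)\|^2.$$

Taking expectations and summing,

$$\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\Delta}\eta+\|\bar Z\|_T^2-(1-h)A^2.\tag{9}$$

It therefore suffices to show that $\|Z\|_T^2\le\frac12A^2+20B+4\omega^2$.

First we bound $N$. By Eq. (6), $X_t-X_{t-1}=-\eta\bar V_{t-1}-\eta(\mathsf H\partial V)_t$ for $t\ge1$. Since $V=\nabla f(X)+E$, Lemma 1(a) gives

$$D\le hA+\theta\big(\zeta+D+\|\partial E\|_T\big).$$

By Lemma 2, $\frac9{10}\beta D\le\beta(hA+\theta\zeta)+\frac1{10}N$. Substituting into the definition of $N$ gives $\frac{13}{18}N\le\frac{25}9\beta(hA+\theta\zeta)+2\sqrt B$, so

$$N\le4\beta(hA+\theta\zeta)+3\sqrt B.\tag{10}$$

Next we bound $Z$. The increments of $\nabla f(\bar X)$ have norm at most $h|\bar V_{t-1}|$, so Lemma 1(b) gives

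$$h\|\mathsf H\nabla f(\bar X)\|_T\le h\zeta\delta^{-3/2}+h^2\delta^{-2}A.\tag{11}$$

Apply Eq. (6) to $V=Z+\nabla f(\bar X)$, and use Lemma 1(a) for $Z$:

$$\|Z\|_T\le\|E\|_T+L\|\hat X\|_T\le N+\theta\|Z\|_T+h\zeta\delta^{-3/2}+h^2\delta^{-2}A.$$

Insert Eq. (10). Since $4\beta h+h^2\delta^{-2}\le0.21$, we obtain $0.9\|Z\|_T\le0.21A+3\sqrt B+\omega$. By Cauchy–Schwarz,

$$0.81\|Z\|_T^2\le\Big(2\cdot0.21^2+\frac9{20}+\frac14\Big)\Big(\frac12A^2+20B+4\omega^2\Big).$$

The first factor on the right is less than $0.79$, which completes the proof. ∎

*Proof of Corollary 1.* Here $\beta^2\ge K$, so Eq. (5) gives $h\le\delta/(504K)$. Gershgorin's theorem gives $1+\lambda_{\min}\ge2\min_kw_{kk}\ge1/(25K)$. Also $1+\lambda_{\min}\ge\delta$. Hence $\gamma\ge\delta/(25K)\ge20h$, and Theorem 1 applies.

A unit vector $y\perp\mathbf 1$ has two entries that differ by at least $K^{-1/2}$. Cauchy–Schwarz along a path joining them gives

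$$y^\top(I-W)y=\sum_{j<k}w_{jk}(y_j-y_k)^2\ge\frac1{50K^3}.$$

Together with the Gershgorin bound, this shows $\delta\ge1/(50K^3)$. Thus $\omega\le\zeta\big(\sqrt{50K}/504+2\beta/5\big)\le\beta\zeta/2$. Since $s_0\le\min\{s_1,n/2\}$, we get $4\omega^2\le\beta^2G\le2B$. So Eq. (4) implies Eq. (3). ∎

*Proof of Corollary 2.* Eqs. (9)–(11) used only $h\le\gamma/20$. Put $J=hA+\sqrt G$. Since $B\le\beta^2G$, Eq. (10) gives $N\le4\beta J$.

By independence, the vectors $\xi_t^{(k)}$ are pairwise orthogonal in expectation. As $\beta\le\sqrt K$, it follows that $\|\bar E\|_T=\|E\|_T/\sqrt K\le4J$. Eq. (8) also gives $\|\Xi\|_T\le\|\partial E\|_T\le4J$.

By Eq. (7), $\partial E=\big(I-\rho\sum_{j\ge0}(1-\rho)^j\mathsf S^{j+1}\big)\Xi$. This operator has norm at most $2$ and commutes with $\mathsf R$. Martingale orthogonality gives $\|\mathsf R\hat\Xi\|_T^2\le\sum_j\lambda^{2j}\|\Xi\|_T^2\le\|\Xi\|_T^2/\delta$. Hence $\|\mathsf HE\|_T\le8J\delta^{-3/2}$.

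Put $C=L\|\hat X\|_T$, and split $V$ into $\nabla f(X)-\nabla f(\bar X)$, $\nabla f(\bar X)$ and $E$. Eq. (6), Lemma 1(a) and Eq. (11) give

$$C\le\theta C+h\zeta\delta^{-3/2}+h^2\delta^{-2}A+8hJ\delta^{-3/2},\qquad\text{so}\qquad C\le\frac A{40}+\frac12\sqrt{G/\delta}.$$

Therefore $\|\bar Z\|_T\le4J+C\le\frac14A+\frac92\sqrt{G/\delta}$, and $\|\bar Z\|_T^2\le\frac18A^2+41G/\gamma$. Eq. (9) completes the proof. ∎

## Counterexamples

One instance shows why both corrections are needed. Take $K=2$, $d=1$, $x_0=0$, any $n,s_0,s_1$, and

$$f_i^{(1)}(x)=\frac{x^2}2+x,\qquad f_i^{(2)}(x)=-x,\qquad W=\frac12\begin{pmatrix}1+w&1-w\\1-w&1+w\end{pmatrix},\quad|w|<1.$$

Then $F(x)=x^2/4$, $\Delta=0$, $L=G=\zeta=1$, $\lambda=|w|$ and $\lambda_{\min}=w$.

**Proposition 1.** *On this instance, let $a_t=\mathbb E\|\nabla F(\bar x_t)\|^2$.*

*(a) For every $\eta>0$, we have $a_2\ge\eta^4/16$.*

*(b) If $\eta\ge(1+w)^2$, then $\frac1T\sum_{t<T}a_t$ is unbounded in $T$.*

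*(c) If $w\ge0$ and $\eta\le\delta/2$, then $\sum_{t\ge0}a_t\ge\eta^3/(104^2\delta^4)$.*

*Proof.* Let $m_t=\mathbb E\bar x_t$ and $y_t=\mathbb E[x_t^{(1)}-\bar x_t]$. By Jensen's inequality, $a_t\ge m_t^2/4$. The gradients are affine, and $\mathbb EE_t=0$ by Eq. (7). Hence

$$\mathbb E\bar v_t=\tfrac12(m_t+y_t),\qquad\mathbb E[v_t^{(1)}-\bar v_t]=\tfrac12(m_t+y_t)+1.$$

For the power series $m=\sum_tm_tz^t$ and $y=\sum_ty_tz^t$, Eq. (6) becomes

$$(1-z)m=-\tfrac\eta2z(m+y),\qquad(1-wz)^2y=-\tfrac\eta2z(1-z)(m+y)-\eta z.$$

Eliminating $y$ gives

$$m(z)=\frac{\eta^2z^2}{P(z)},\qquad P(z)=(2-2z+\eta z)(1-wz)^2+\eta z(1-z)^2.$$

(a) Since $P(0)=2$, we have $m_2=\eta^2/2$.

(b) Here $P(-1)=(4-\eta)(1+w)^2-4\eta<0$. So $m$ has a pole in $(-1,0)$, and $\limsup_t|m_t|^{1/t}>1$.

(c) We may assume $\sum_tm_t^2<\infty$. At $z=1-\eta\ge\frac12$, we have $0<P(z)\le3\eta(2\delta)^2+\eta^3\le13\eta\delta^2$. Thus $m(z)\ge\eta/(52\delta^2)$. Cauchy–Schwarz gives $\sum_tm_t^2\ge(1-z^2)m(z)^2\ge\eta^3/(52^2\delta^4)$. ∎

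**The missing term.** For $s_0=n$, the right side of Eq. (3) is zero. Part (a) thus refutes it for every $\eta>0$ and $T\ge3$. No other choice of $u_{-1}$ helps: for $w=0$ only its mean matters, and a nonzero mean moves $\bar x_1$ off the minimizer.

**The recommended batch sizes.** Take $s_0=s_1=s$, $n=2s^2$ and $\eta=\delta/2018$. Then Eq. (2) holds for all large $s$, because its third bound tends to infinity with $s$. Eq. (3) would give $\sum_ta_t\le62$.

- If $w=-\lambda$ and $\delta\le1/2018$, part (b) shows that the method diverges.
- If $w=\lambda$, part (c) shows that $\sum_ta_t$ is at least of order $1/\delta$. This matches the order of $\omega^2$ in Eq. (4).

In particular, Corollary 1 needs some condition on the weights.

**The gaps in the published proof.** Lemma 2 of ZWG applies a factor $1/s_1$ to the second moment of a minibatch mean, although only its variance has this factor. On worker 1 above with $s_0=s_1=n$, it would bound $|x^{(1)}_{t+1}-x^{(1)}_t|^2$ by $3/n$ times itself. Separately, their Eq. (19) drops the initial tracking error $\sum_k\|u_0^{(k)}-\bar u_0\|^2$.

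## Conclusion

The convergence of EDSGD follows from one operator bound for the network, one variance bound for the estimator, and the descent inequality. The published theorem needs a term for the initial gradient disagreement and a step-size restriction for eigenvalues near $-1$. It holds unchanged for the recommended batch sizes with Metropolis weights, and its advertised complexities hold with lazy mixing.
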